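# A Short Proof of Almost Sure Convergence for Consensus-Based Gradient-Free Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the gradient-free algorithm of Pang and Hu, in which the players of a non-smooth game measure their own costs and estimate one another's actions over a directed graph. Their main theorem states that, in a strictly monotone game with diminishing step-sizes, the actions converge almost surely to the Nash equilibrium when the smoothing parameters tend to zero. We give a short, self-contained proof. The oracle is treated as a weighted secant slope of a convex function, so no smoothed game is needed. The network is handled by one entrywise matrix comparison. The estimation errors only need to vanish, and are never summed. The proof allows the smoothing parameters to decay at any rate, and so it also closes a gap in the original argument.

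**Index Terms.** Nash equilibrium seeking, non-smooth games, gradient-free methods, stochastic approximation.

## I. Introduction

In a game played over a network, a player's cost may depend on actions that the player cannot observe. A common remedy is to run gradient play on local estimates, maintained by gossip [2] or by consensus [3]. If only cost values are available, the gradients must be estimated too, as in [4] for smooth games. Pang and Hu [1] combined leader-following consensus with the Gaussian oracle of Nesterov and Spokoiny [5] to treat non-smooth costs. Their main result [1, Theorem 2] is almost sure convergence to the equilibrium, with no condition linking the smoothing parameter $\mu_k\to0$ to the step-size $\alpha_k$.

The proof in [1], which is the only one we know for this theorem, compares the iterates with an equilibrium of a smoothed game. It converts estimation errors into gradient errors through a Lipschitz constant of order $1/\mu$, sums these errors, and applies an almost-supermartingale lemma. The limit $\mu\to0$ is taken in [1, Eq. (7)] as though that constant stayed bounded. Along a sequence $\mu_k\to0$, however, the error bound contains a term of order $\alpha_k\alpha_{k-1}/\mu_k$. This is not summable when, for example, $\alpha_k=\mu_k=1/(k+1)$.

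Non-summable errors are usually treated through differential inclusions [6]. The work in [7] developed this method for projected iterations, and the works in [8], [9] applied it to gradient-free optimization. There one interpolates the iterates, identifies the limiting trajectories, and studies their stability. To use it here, one would still have to analyze the oracle and the network separately.

This paper argues directly on the iterates. It makes two contributions.

1. We prove [1, Theorem 2] in full, for every sequence $\mu_k\to0$. Beyond elementary analysis and probability, the only tool is the convergence of $L^2$-bounded martingales.
2. We show that two hypotheses of [1] are unnecessary: column-stochasticity of the weights, and Lipschitz continuity of each cost in the other players' actions.

The ingredients have precedents. That the mean of the oracle is an approximate subgradient is due to [5]; we derive a version of this fact without smoothing. Contraction of powers of substochastic matrices is classical (see [10]). Lemma 3 is a closed-graph argument of the kind used in [6]–[8]. The last step follows the pathwise method of Derman and Sacks [11] for Dvoretzky's theorem. All four steps are proved below.

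Section II states the problem and Section III recalls the algorithm. Section IV proves convergence, Section V compares the two proofs, and Section VI concludes.

## II. Problem Formulation

### A. Notations

The Euclidean norm is $\|\cdot\|$, the $i$-th coordinate vector is $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. The maximum norm and its induced matrix norm (the largest absolute row sum) are both written $\|\cdot\|_\infty$. Absolute values and inequalities of matrices are entrywise. The Euclidean projection onto a closed convex set $\Omega$ is $\mathcal P_\Omega$; it is non-expansive.

### B. Problem Definition

Each player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R$ and pays $f_i(\mathbf x)=f_i(x_i,\mathbf x_{-i})$. Put $\Omega=\prod_i\Omega_i$. The players communicate over a directed graph $\mathcal G$ with a self-loop at every node. The weight $[A]_{lm}$ is positive if $\mathcal G$ has an edge from $m$ to $l$, and is zero otherwise.

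**Definition 1.** A point $\mathbf x^\star\in\Omega$ is a *Nash equilibrium* (NE) if $x_i^\star$ minimizes $f_i(\cdot,\mathbf x^\star_{-i})$ over $\Omega_i$ for every $i$.

**Assumption 1.** The graph $\mathcal G$ is strongly connected, and $A\mathbf 1=\mathbf 1$.

**Assumption 2.** Each $\Omega_i$ is a non-empty compact interval. Each $f_i:\mathbb R^N\to\mathbb R$ is continuous, and is convex and $D$-Lipschitz in $x_i$ for every $\mathbf x_{-i}$.

**Remark 1.** The conditions on $f_i$ are written on $\Omega$ in [1]. The algorithm evaluates $f_i$ at unprojected estimates and their Gaussian perturbations, and [1, Lemma 1] uses convexity and the Lipschitz bound at those points. Assumption 2 makes this domain explicit. Remark 3 shows that polynomial growth outside $\Omega$ is enough.

The game mapping is $\mathbf F(\mathbf x)=\prod_i\partial_{x_i}f_i(\mathbf x)$. Thus $\mathbf v\in\mathbf F(\mathbf x)$ means that

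$$
t\,v_i\le f_i(\mathbf x+t\mathbf e_i)-f_i(\mathbf x)\qquad\text{for all }t\in\mathbb R,\ i\in\mathcal V. \tag{1}
$$

### C. Preliminaries

For $\mathbf y\in\mathbb R^N$, $u\ne0$, $\mu>0$ and $\xi\sim\mathcal N(0,1)$, define the secant slope and its weighted mean by

$$
s_i(\mathbf y,u)=\frac{f_i(\mathbf y+u\mathbf e_i)-f_i(\mathbf y)}{u},\qquad 
h_i(\mathbf y,\mu)=\mathbb E\big[\xi^2s_i(\mathbf y,\mu\xi)\big].
$$

Under Assumption 2, both are bounded by $D$ in absolute value.

**Lemma 1.** Under Assumption 2, for every $t\in\mathbb R$,

$$
t\,h_i(\mathbf y,\mu)\le f_i(\mathbf y+t\mathbf e_i)-f_i(\mathbf y)+4D\mu. \tag{2}
$$

*Proof:* We may take $t\neq0$. By convexity, $s=s_i(\mathbf y,\cdot)$ is non-decreasing, so $(t-u)(s(u)-s(t))\le0$. Hence $t\,s(u)\le t\,s(t)+2D|u|$. Put $u=\mu\xi$, multiply by $\xi^2$, and take expectations, using $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^3\le2$. $\square$

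## III. Gradient-Free Distributed NE Seeking

In the algorithm of [1], player $i$ holds an action $x_{i,k}$ and an estimate $\mathbf y^i_k=(y^i_{j,k})_{j\in\mathcal V}$ of the profile $\mathbf x_k$. From arbitrary real initial values, these evolve by

$$
x_{i,k+1}=\mathcal P_{\Omega_i}[x_{i,k}-\alpha_kg_{i,k}], \tag{3a}
$$

$$
y^i_{j,k+1}=\sum_{l=1}^N[A]_{il}\,y^l_{j,k}+\delta_i[A]_{ij}(x_{j,k}-y^i_{j,k}), \tag{3b}
$$

where

$$
g_{i,k}=\frac{f_i(\mathbf y^i_k+\mu^i_k\xi^i_k\mathbf e_i)-f_i(\mathbf y^i_k)}{\mu^i_k}\,\xi^i_k .
$$

The $\xi^i_k$ are independent standard Gaussian variables, and the $\mu^i_k>0$ are the smoothing parameters. The step-sizes $\alpha_k\ge0$ and the gains $\delta_l>0$ satisfy

$$
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad \delta_l[A]_{lj}<2[A]_{ll}\quad(l,j\in\mathcal V). \tag{4}
$$

## IV. Convergence Analysis

Let $\mathcal F_k$ be generated by the $\xi^i_r$ with $r<k$, and let $\mathbf g_k=(g_{i,k})_i$. Since $g_{i,k}=(\xi^i_k)^2s_i(\mathbf y^i_k,\mu^i_k\xi^i_k)$ almost surely and $\mathbb E\xi^4=3$,

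$$
\mathbf h_k:=\mathbb E[\mathbf g_k\mid\mathcal F_k]=\big(h_i(\mathbf y^i_k,\mu^i_k)\big)_i,\qquad 
\mathbb E\sum_k\alpha_k^2\|\mathbf g_k\|^2\le3ND^2\sum_k\alpha_k^2<\infty. \tag{5}
$$

We begin with the matrix that governs the estimates of player $j$'s action.

**Lemma 2.** Under Assumption 1 and (4), the matrix $B=A-\operatorname{diag}(\delta_l[A]_{lj})_{l\in\mathcal V}$ satisfies $\|B^N\|_\infty<1$, for each $j\in\mathcal V$.

*Proof:* By (4), $|B|\le A$, with strict inequality in entry $(j,j)$. So the entries of $|B|\mathbf 1$ are at most $1$, and the $j$-th is less than $1$. The matrix $A^{N-1}$ is row-stochastic, and all its entries are positive because $\mathcal G$ is strongly connected and has self-loops. Hence every entry of $|B^N|\mathbf 1\le A^{N-1}|B|\mathbf 1$ is less than $1$. $\square$

The consensus property follows.

**Theorem 1.** Under Assumptions 1 and 2 and (4), almost surely $\mathbf y^i_k-\mathbf x_k\to0$ for every $i\in\mathcal V$.

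*Proof:* For $k\ge1$ we have $\mathbf x_k\in\Omega$, so $\|\mathbf x_{k+1}-\mathbf x_k\|\le\alpha_k\|\mathbf g_k\|$. By (5), this tends to $0$ almost surely. Fix $j$ and put $\mathbf z_k=(y^l_{j,k}-x_{j,k})_{l\in\mathcal V}$. Then (3b) reads

$$
\mathbf z_{k+1}=B\mathbf z_k-(x_{j,k+1}-x_{j,k})\mathbf 1. \tag{6}
$$

Thus $\|\mathbf z_{k+N}\|_\infty\le\|B^N\|_\infty\|\mathbf z_k\|_\infty+o(1)$, and Lemma 2 gives $\mathbf z_k\to0$. $\square$

We now add the monotonicity hypothesis of [1].

**Assumption 3.** For distinct $\mathbf x,\mathbf x'\in\Omega$ and all $\mathbf v\in\mathbf F(\mathbf x)$, $\mathbf v'\in\mathbf F(\mathbf x')$, we have $\langle\mathbf v-\mathbf v',\mathbf x-\mathbf x'\rangle>0$.

The next lemma says that, away from the equilibrium, small errors cannot stop the mean step from pointing towards it.

**Lemma 3.** Under Assumptions 2 and 3, let $\mathbf x^\star$ be the NE. For every $\varepsilon>0$ there is $\eta>0$ such that

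$$
\sum_{i}h_i(\mathbf y^i,\mu^i)(x_i-x_i^\star)\ge\eta
$$

whenever $\mathbf x\in\Omega$, $\|\mathbf x-\mathbf x^\star\|^2\ge\varepsilon$, and, for all $i$, $\|\mathbf y^i-\mathbf x\|\le\eta$ and $0<\mu^i\le\eta$.

*Proof:* Otherwise, choose a counterexample for each $\eta=1/n$. Along a subsequence, the points $\mathbf x$ converge to some $\bar{\mathbf x}\in\Omega\setminus\{\mathbf x^\star\}$, and the bounded vectors $(h_i(\mathbf y^i,\mu^i))_i$ converge to some $\mathbf v$ with $\langle\mathbf v,\bar{\mathbf x}-\mathbf x^\star\rangle\le0$. Also $\mathbf y^i\to\bar{\mathbf x}$ and $\mu^i\to0$. By continuity of $f_i$, inequality (2) becomes (1) in the limit, so $\mathbf v\in\mathbf F(\bar{\mathbf x})$.

By Definition 1, there is $\mathbf v^\star\in\mathbf F(\mathbf x^\star)$ with $v_i^\star(\bar x_i-x_i^\star)\ge0$ for all $i$. Indeed, take $v_i^\star=0$ if $x_i^\star$ is interior to $\Omega_i$, and take the right (left) derivative of $f_i(\cdot,\mathbf x^\star_{-i})$ if $x_i^\star$ is the left (right) endpoint. Assumption 3 now gives

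$$
\langle\mathbf v,\bar{\mathbf x}-\mathbf x^\star\rangle>\langle\mathbf v^\star,\bar{\mathbf x}-\mathbf x^\star\rangle\ge0,
$$

a contradiction. $\square$

We can now prove the main theorem. As specified in [1, footnote 1], a smoothing parameter tending to zero means a sequence with $\mu^i_k\to0$.

**Theorem 2** ([1, Theorem 2])**.** Under Assumptions 1–3, let $\mathbf x^\star$ be the NE, and let the iterates be generated by (3) with parameters satisfying (4). If $\mu^i_k\to0$ for every $i\in\mathcal V$, then $\mathbf x_k\to\mathbf x^\star$ almost surely.

*Proof:* For $k\ge1$, put $V_k=\|\mathbf x_k-\mathbf x^\star\|^2$ and $b_k=\langle\mathbf h_k,\mathbf x_k-\mathbf x^\star\rangle$. Both are bounded by deterministic constants. Since the projection is non-expansive,

$$
V_{k+1}\le V_k-2\alpha_kb_k+r_k,\qquad 
r_k=\alpha_k^2\|\mathbf g_k\|^2-2\alpha_k\langle\mathbf g_k-\mathbf h_k,\mathbf x_k-\mathbf x^\star\rangle .
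$$

By (5), the first terms of the $r_k$ are almost surely summable, and the second terms are martingale differences with summable variances. A series of martingale differences with summable variances converges almost surely [12, Sec. 12.1]. Hence so does $\sum_kr_k$.

Fix a sample path on which this series converges and the conclusion of Theorem 1 holds. Put $W_k=V_k+\sum_{m\ge k}r_m$. Then

$$
W_k-V_k\to0,\qquad W_{k+1}\le W_k-2\alpha_kb_k .
$$

Let $\varepsilon>0$, and take $\eta$ from Lemma 3. Choose $K$ such that, for all $k\ge K$ and all $i$,

$$
|W_k-V_k|\le\varepsilon,\qquad2\alpha_k|b_k|\le\varepsilon,\qquad\|\mathbf y^i_k-\mathbf x_k\|\le\eta,\qquad\mu^i_k\le\eta .
$$

Let $k\ge K$. If $V_k\ge\varepsilon$, then $b_k\ge\eta$ by Lemma 3. If $V_k<\varepsilon$, then $W_{k+1}\le3\varepsilon$. In either case,

$$
W_{k+1}\le\max\{3\varepsilon,\ W_k-2\eta\alpha_k\}. \tag{7}
$$

Since $\sum_k\alpha_k=\infty$, inequality (7) forces $W_k\le3\varepsilon$ for some $k\ge K$, and then for all later $k$. Thus $\limsup_kV_k\le3\varepsilon$. As $\varepsilon$ was arbitrary, $V_k\to0$. $\square$

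The following remarks are by-products, and are not needed for Theorem 2.

**Remark 2** (fixed smoothing)**.** The number $\eta$ depends only on $\varepsilon$ and the game. The proof therefore gives $\limsup_k\|\mathbf x_k-\mathbf x^\star\|^2\le3\varepsilon$ almost surely for any constant parameters $\mu^i\le\eta$. So the theorem also holds as an iterated limit, with $k\to\infty$ first and $\mu^i\to0$ second.

**Remark 3** (polynomial growth)**.** The Lipschitz condition may be replaced by $|f_i(\mathbf x)|\le C(1+\|\mathbf x\|)^p$, which covers the quadratic costs in [1, Sec. V]. Compactness of $\Omega$, (6) and Lemma 2 keep the estimates in a deterministic bounded set. For $\mathbf y$ in a bounded set, comparison with the slopes at $\pm(1+|u|)$ gives $|s_i(\mathbf y,u)|\le C'(1+|u|)^p$. Hence, for bounded $\mathbf y$ and $\mu$, the oracle has bounded mean and second moment, and the error term in (2) is $O(\mu)$ for each fixed $t$. These were the only uses of $D$.

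## V. Comparison with the Original Proof

The table lists what each part of the argument requires.

| Part | Proof in [1] | Present proof |
|---|---|---|
| Oracle | Approximation, differentiability, Lipschitz and moment properties of Gaussian smoothing, quoted from [5] | Monotonicity of secant slopes |
| Reference point | An equilibrium of a smoothed game, its fixed-point equation, and its limit as $\mu\to0$ | $\mathbf x^\star$ itself |
| Network | Eigenvector analysis and Jordan form | An entrywise comparison with $A$ |
| Estimation error | Explicit bounds and summability of convolutions | Convergence to zero |
| Conclusion | Almost-supermartingale lemma | $L^2$ martingale convergence and (7) |

The main saving comes from Lemma 3. The argument in [1] bounds the distance between the mean oracle at $\mathbf y^i_k$ and at $\mathbf x_k$. Near a kink of $f_i$, this distance need not be small uniformly in $\mu$, however close the two points are. This is the source of the factor $1/\mu$. Lemma 3 asks only for a positive lower bound on one inner product, and that bound is uniform as $\mu\to0$.

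## VI. Conclusions

We have proved the almost sure convergence theorem of Pang and Hu by a direct argument, under weaker hypotheses and for smoothing parameters that vanish at any rate. The proof uses neither a smoothed game nor a continuous-time limit. Like the theorem itself, it gives no convergence rate. The separate constant step-size estimates of [1] are not treated here.
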